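# Bounds for Validation When the Training Sample May Be Reused

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validation needs about $m_0=\varepsilon^{-2}\ln(1/\delta)$ test examples to estimate a classifier's error with accuracy $\varepsilon$ and reliability $1-\delta$. We ask whether fewer suffice for an estimator that also knows the learning algorithm and its $n$ training examples. Consider binary classification on $k\ge\max(4n,16m_0)$ points, with small $\varepsilon$ and $\delta\le 1/100$. We prove that, against the worst algorithm, no estimator saves more than a constant factor until $n$ comes within a logarithmic factor of $\sqrt k\,\ln(1/\delta)/(\delta\varepsilon^4)$. A logarithmic factor above this size, no test example is needed. If $\delta$ is fixed, $\varepsilon\to0$, and $k$ grows faster than $n$, $\varepsilon^{-2}$ and $\varepsilon^4n^2$, the worst algorithm requires asymptotically at least the fraction $2/e$ of the binomial sample size.

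**Keywords:** computational learning theory, model assessment, hold-out estimate, minimax bounds, sample amplification

## 1. Introduction

We study how many test examples are needed for a guarantee of the form

$$\mathrm P\big(|\hat{\mathcal E}-\mathcal E(f_{\mathbf z_1})|\le\varepsilon\big)\ge1-\delta .$$

Here $f_{\mathbf z_1}$ is a classifier trained on a sample $\mathbf z_1$ of size $n$, and $\mathcal E$ is the generalization error. The estimate $\hat{\mathcal E}$ is computed with the help of a test sample $\mathbf z_2$ of size $m$.

Jaworski [12] found the least $m$ for the 0-1 loss when $\hat{\mathcal E}$ is the empirical error on $\mathbf z_2$. He concluded that fewer examples cannot suffice unless more is assumed about the classifier. His argument covers that one estimator. However, we also hold the training sample and the algorithm, and we may rerun the algorithm on any data. In this paper we allow every estimator that can be built from this information.

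Let the set of examples have $k$ elements, and put

$$m_0=\frac{\ln(1/\delta)}{\varepsilon^2},\qquad n_0=\frac{\sqrt k\,\ln(1/\delta)}{\delta\,\varepsilon^4}.$$

For binary classification we obtain three results, in which $c$ and $C$ are absolute constants.

- Let $\varepsilon\le c$, $\delta\le1/100$ and $k\ge\max(4n,16m_0)$. If $n\le c\,n_0/\ln\frac1{\varepsilon\delta}$, then for some algorithm every estimator needs more than $c\,m_0$ test examples. This is the main result (Theorem 4.1).
- Let $\delta$ be fixed, let $\varepsilon\to0$, and let $k$ grow faster than $n$, $\varepsilon^{-2}$ and $\varepsilon^4n^2$. Then some algorithm requires asymptotically at least $2/e\approx74\%$ of the two-sided sample size of [12]. The classical elimination algorithm for disjunctions, over a suitable family of attributes, requires at least $2/e^2\approx27\%$ (Theorem 5.1).
- If $\delta\le1/2$ and $n\ge C\,n_0\ln(2k)$, the error of every algorithm can be estimated with $m=0$. The factor $\ln(2k)$ is not needed for distributions of bounded density (Theorem 6.1).

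So in this range, outside a logarithmic window around $n_0$, either the test sample must have its classical order or it can be dropped. For fixed $\delta$ and up to logarithms, $n$ training examples are worth $(n^2/k)^{1/4}$ test examples.

Section 2 contains the definitions. In Section 3 we reduce the problem to a game in which the training sample no longer appears. Sections 4 and 5 derive the lower bounds from this game, and Section 6 gives the upper bound. Earlier work and the remaining gaps are discussed in Section 7.

## 2. Basic definitions

Let $X$ be a finite set of examples, $Y$ a finite set of decisions, and $\rho$ an unknown distribution on $Z=X\times Y$. For a loss function $V:Y\times Y\to[0,1]$, the *generalization error* of $f:X\to Y$ is

$$\mathcal E(f)=\sum_{(x,y)\in Z}V\big(y,f(x)\big)\rho(x,y).$$

An *algorithm* is any map $A:Z^n\to Y^X$, and we write $f_{\mathbf z_1}=A(\mathbf z_1)$. The samples $\mathbf z_1\in Z^n$ and $\mathbf z_2\in Z^m$ consist of independent draws from $\rho$. An *estimator* is any function $\hat{\mathcal E}(\mathbf z_1,\mathbf z_2)$, possibly randomized. Throughout, $n\ge1$ and $0<\varepsilon,\delta<1$.

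Let $\mathcal P_B$ be the set of distributions with $\rho(z)\le B/|Z|$ for all $z$. Thus $\mathcal P_{|Z|}$ contains every distribution.

**Definition 2.1.** The pair $(n,m)$ is *$(\varepsilon,\delta)$-sufficient* for $\mathcal P_B$ if for every algorithm there is an estimator such that

$$\mathrm P\big(|\hat{\mathcal E}(\mathbf z_1,\mathbf z_2)-\mathcal E(f_{\mathbf z_1})|>\varepsilon\big)\le\delta\qquad\text{for all }\rho\in\mathcal P_B .$$

The estimator is chosen after the algorithm, and its running time is unrestricted. The definition therefore covers cross-validation, the bootstrap, and estimates designed for one particular algorithm. By Hoeffding's inequality [11], $m\ge\ln(2/\delta)/(2\varepsilon^2)$ is always sufficient.

In Sections 3–5 we take $|X|=k$, $Y=\{0,1\}$, the misclassification loss, and $N=n+m$.

A *Poisson multiset* with intensity $Q$ contains each element $x$ an independent Poisson number of times, with mean $Q(x)$. We also use the Mecke formula [13, Theorem 4.1]. For a Poisson process $\Pi$ with finite atomless intensity $Q$ and a measurable $F\ge0$, it states that

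$$E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int EF(x,\Pi)\,Q(dx).$$

## 3. Reduction to a list of tags

Our hard algorithms start from a large dictionary of Boolean attributes and keep those that vanish on the training sample. Some of these vanish on the whole support of $\rho$, and the others have survived by chance. Only the latter cause errors. We will arrange that the training sample cannot tell the two kinds apart, except through tags whose distribution we control.

**Definition 3.1.** A *list model* consists of a number $\eta\in(0,1/4]$, a selection rule, and a random triple $(\omega,\theta,\Gamma)$. The public variable $\omega$ determines a finite set of *tags* and a distribution $\nu$ on it. The variable $\theta$ is hidden, and $\Gamma$ is a multiset of at most $1/(2\eta)$ *genuine* tags.

The model is run with parameters $\lambda,\mu\ge0$ as follows.

1. Two independent Poisson multisets are drawn: *unmarked decoys* with intensity $\lambda\nu$, and *marked decoys* with intensity $\mu\nu$. Genuine tags are unmarked.
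2. The selection rule sees $\omega$, $\lambda+\mu$ and the multiset of all tags, without marks. It chooses a set $G$ of tags.
3. An *observer* sees $\omega,\lambda,\mu$, the multiset of marked tags and the multiset of unmarked tags. It may randomize, and it tries to estimate
$$p=1-(1-\eta)^M,$$
where $M$ is the number of decoys, marked or not, whose tag lies in $G$.

The following lemma rests on the real zeros of the occupancy polynomial, known from [17].

**Lemma 3.1.** Let $N\le k$. Draw a sequence from $X^N$ with probability proportional to $2^{-u}$, where $u$ is the number of its distinct terms. Then $\operatorname{Var}u\le E(N-u)$.

**Proof:**
Let $Q_j(y)$ be the sum of $y^u$ over $X^j$. Then $Q_1(y)=ky$ and

$$Q_{j+1}(y)=kyQ_j(y)+y(1-y)Q_j'(y)=y(1-y)^{k+1}\frac{d}{dy}\frac{Q_j(y)}{(1-y)^k}.$$

For $j<k$ the last fraction tends to $0$ at $-\infty$. By Rolle's theorem and induction, $Q_N$ has $N$ distinct zeros in $(-\infty,0]$. Hence the generating function $Q_N(y/2)/Q_N(1/2)$ of $u$ is that of a sum of $N$ independent Bernoulli variables. The inequality follows. □

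**Theorem 3.1.** Let $k\ge2N$, and let $(n,m)$ be $(\varepsilon,\delta)$-sufficient for $\mathcal P_8$. Fix a list model, $\lambda_0>0$ and $0<\alpha\le1/4$. Then there is a random pair $(D,v)$, independent of $(\omega,\theta,\Gamma)$, with the following properties. First,

$$ED^2\le\frac{2N^2}{k},\qquad 0\le v\le m,\qquad E(m-v)\le\frac{4mN}{k}. \tag{1}$$

Second, if the model is run with $\lambda=\lambda_0(1-\eta)^D$ and $\lambda+\mu=\lambda(1-\eta)^{-v}$, the observer has an estimate $\hat p$ such that

$$\mathrm P\Big(|\hat p-p|>\frac{(k+N)\varepsilon+4\alpha k}{k-N}\Big)\le\delta+4e^{-2\alpha^2k}. \tag{2}$$

**Proof:**
*The construction.* We draw the sample first and the distribution afterwards. Independently of $(\omega,\theta,\Gamma)$, draw $\mathbf x=(x_1,\dots,x_N)$ as in Lemma 3.1. Give every term the decision $0$. The first $n$ terms form $\mathbf z_1$ and the others form $\mathbf z_2$. Let $u_1$ be the number of distinct terms among the first $n$, and put

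$$v=u-u_1,\qquad D=u-Eu,\qquad \Lambda=\lambda_0(1-\eta)^{-Eu}.$$

Call a point of $X$ *outside* if it does not occur in $\mathbf x$. An *attribute* is a subset of $X$ together with a tag. Make the following independent choices.

- To each genuine tag attach a set that contains each outside point independently with probability $\eta$, and contains no point of $\mathbf x$.
- Draw a padding set in the same way, with probability $1-\frac12(1-\eta)^{-|\Gamma|}$ in place of $\eta$. This number is nonnegative because $\eta|\Gamma|\le\frac12$.
- Draw a Poisson number, with mean $\Lambda$, of further attributes. Each has a tag drawn from $\nu$, and its set contains each point of $X$ independently with probability $\eta$.

The *dictionary* is the multiset of all attributes. It does not record which are genuine, and it does not include the padding set. Let $U$ be the complement of the union of the padding set and the genuine sets. Then $U$ contains $\mathbf x$, and it contains each outside point independently with probability $\frac12$. Let $\rho$ be uniform on $U\times\{0\}$.

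*The sample is drawn from $\rho$.* Fix $(\omega,\theta,\Gamma)$. Let $P_0$ be the law that the genuine and padding sets would have if all points were outside. Under $P_0$ these sets miss $\mathbf x$ with probability $2^{-u}$. So, given $\mathbf x$, their law has density $2^u\,\mathbf 1\{\mathbf x\in U^N\}$ with respect to $P_0$. The factor $2^u$ cancels the weight of $\mathbf x$. Therefore, given $(\omega,\theta,\Gamma)$, all attributes and the padding set, $x_1,\dots,x_N$ are independent and uniform on $U$.

Given $\mathbf x$, the size $|U|$ stochastically dominates $1+\mathrm{Bin}(k-N,\frac12)$. Hence

$$E|U|^{-1}\le\frac{2}{k-N+1}\le\frac4k ,$$

and any two terms of $\mathbf x$ coincide with probability at most $4/k$. Counting coinciding pairs and applying Lemma 3.1 gives (1).

*The algorithm.* It is determined by $\omega$ and the dictionary. It discards every attribute that contains a training example with decision $0$. It then applies the selection rule to $\omega$, the number $\Lambda(1-\eta)^{u_1}$ and the surviving tags. Its output $f$ is the indicator of the union of the surviving sets with tag in $G$.

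All genuine attributes survive. Call the other survivors decoys, and mark those that contain a test example. Given $\mathbf x$, Poisson thinning shows that the unmarked and marked decoy tags are independent Poisson multisets, with

$$\lambda=\Lambda(1-\eta)^u,\qquad\lambda+\mu=\Lambda(1-\eta)^{u_1}.$$

Thus the surviving tags follow the list model with the stated parameters.

*The observer can run the estimator.* There are finitely many algorithms. For each of them fix an estimator as in Definition 2.1, and let $\hat{\mathcal E}$ be the one belonging to our random algorithm. If $|U|\ge k/4$ then $\rho\in\mathcal P_8$, so

$$\mathrm P\big(|\hat{\mathcal E}-\mathcal E(f)|>\varepsilon,\ |U|\ge k/4\big)\le\delta. \tag{3}$$

Given $(\lambda,\mu)$, the sequence $\mathbf x$ is independent of all the other variables of the list model. Now condition on $\mathbf x$ and on those variables. The sets of the unmarked survivors are independent and have one common law, whether they are genuine or not. The marked sets and the discarded attributes are independent of them, with laws that depend only on $\mathbf x$ and $\omega$.

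Consequently the conditional law of $\mathbf x$ and the dictionary depends only on what the observer sees. Every function of $\omega$, $\mathbf x$ and the dictionary is therefore a permitted randomized estimate.

*From $\mathcal E(f)$ to $p$.* Let $e_0$ be the number of distinct points of $\mathbf x$ at which $f=1$. Let $e_1$ be the number of outside points of $U$ at which $f=1$. Then $\mathcal E(f)=(e_0+e_1)/|U|$.

Genuine sets miss $U$, and decoy sets are independent of $U$. So, given $\mathbf x$ and the variables of the list model,

$$e_1\sim\mathrm{Bin}(k-u,\tfrac p2),\qquad |U|-u\sim\mathrm{Bin}(k-u,\tfrac12).$$

With probability at least $1-4e^{-2\alpha^2k}$, both lie within $\alpha k$ of their means. In that case $|U|\ge k/4$ and

$$\big|(k+u)\,\mathcal E(f)-2e_0-(k-u)p\big|\le4\alpha k .$$

Put $\hat p=\big((k+u)\hat{\mathcal E}-2e_0\big)/(k-u)$. Then (2) follows from (3). □

**Remark 3.1.** Sufficiency was used only for the algorithms built in the proof. If the rule selects all tags, these are instances of the *elimination algorithm* [16]. It returns the disjunction of all attributes in a fixed family that contain no negative training example.

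## 4. Lower bound when ε and δ are given

We build a list model in which tags are long vectors of signs. A few coordinates are biased among the genuine tags, and very many are unbiased. The rule selects a coordinate whose observed bias could be either real or accidental. The two explanations give different values of $p$.

Let $\delta\le1/100$ and let $\varepsilon$ be small. Put

$$\gamma=10^4\varepsilon,\qquad \ell=\ln\frac1{\varepsilon\delta},\qquad a=\frac14\ln\frac1\delta,\qquad \beta=\frac{3\delta}{a},$$

$$\sigma=\frac{10^{-6}}{\beta\gamma^2\ell},\qquad t=\frac{\sigma^2}{\gamma^2},\qquad \eta=\frac1{4t},\qquad d_0=\frac1{200\gamma^2\ell}.$$

In this section, limits are taken as $\varepsilon\to0$, uniformly in $\delta$. Since $a>1$ and $\ell=\ln(1/\varepsilon)+4a$, we have $\sigma\delta\to\infty$. We may therefore assume that

$$\gamma\le\tfrac1{10},\qquad a\le\sigma,\qquad t^{-1}\le\sigma^{-2}=o(\delta).$$

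Also $\sigma\le1/(\delta\varepsilon^2)$, so $\ln t\le6\ell$. Let

$$\psi=\tfrac{1+\gamma}2\ln(1+\gamma)+\tfrac{1-\gamma}2\ln(1-\gamma)\ge\tfrac{\gamma^2}2,$$

$$H=[\,t\psi-21\sigma+a,\ t\psi+21\sigma+2a\,].$$

**Definition 4.1.** The *coordinates* are the points $(h_i,\theta_i)$ of a Poisson process on $H\times\{0,1\}$. Its intensity is $\beta e^h\,dh$ for *type* $\theta_i=0$ and $\beta\,dh$ for type $\theta_i=1$. The *levels* $h_i$ are public and the types are hidden. We write $|\theta|$ for the number of coordinates of type 1.

A tag assigns a sign $\pm1$ to each coordinate, and $\nu$ is uniform. Let $P_\theta$ be the product distribution under which the $i$-th sign has mean $\gamma\theta_i$. The multiset $\Gamma$ is Poisson with intensity $t(P_\theta-\nu/2)_+$. It is replaced by the empty multiset if it has more than $2t$ elements.

Let $\xi_{ji}$ be the $i$-th sign of the $j$-th item in the list of all tags, and put

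$$L_i=\prod_j(1+\gamma\xi_{ji}).$$

Coordinate $i$ is a *candidate* if $\ln L_i+a\le h_i\le\ln L_i+2a$. If there is exactly one candidate, it is *selected*, and $G$ is the set of tags with sign $+1$ in that coordinate. Otherwise $G$ is empty.

By Chebyshev's inequality, $\Gamma$ is replaced with conditional probability at most $1/t$. We ignore the replacement below, at a cost of $o(\delta)$. We run the model with

$$\lambda=\frac t2+b,\qquad 0\le b\le\frac{10^{-3}\sigma}{\gamma^2},\qquad 0\le\mu\le\frac{10^{-5}a}{\gamma^2}. \tag{4}$$

In particular $b+\mu\le t/\sigma$.

**Lemma 4.1.** If $|\theta|\le d_0+1$, then $\nu(P_\theta<\nu/2)\le t^{-2}$.

**Proof:**
Let $d=|\theta|$. If $d\le1$, the set is empty. Otherwise $d\le2d_0$, so $d\gamma^2\le1/(100\ell)$. For a tag $\xi$ we have

$$\ln\frac{P_\theta(\xi)}{\nu(\xi)}\ge\gamma\sum_i\theta_i\xi_i-d\gamma^2 .$$

Thus $P_\theta(\xi)<\nu(\xi)/2$ implies $\gamma\sum_i\theta_i\xi_i<-\frac12$. By Hoeffding's inequality this has probability at most $\exp(-1/(8d\gamma^2))\le e^{-12\ell}\le t^{-2}$. □

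**Lemma 4.2.** Assume (4), and let the observer guess the type of the selected coordinate in any way. With probability at least $1.32\,\delta-o(\delta)$, a coordinate is selected and the guess is wrong.

**Proof:**
Given the coordinates, the unmarked tags have intensity $t\max(P_\theta,\nu/2)+b\nu$. In the *ideal experiment* we use the intensity $tP_\theta+b\nu$ instead. If $|\theta|\le d_0+1$, Lemma 4.1 shows that the observer's views in the two experiments differ by at most $1/t$ in total variation. It suffices to show that, in the ideal experiment, a wrong guess together with $|\theta|\le d_0+1$ has probability at least $1.32\,\delta$.

*Adding one coordinate.* Deleting a coordinate from the ideal experiment gives the ideal experiment for the remaining coordinates. Let $W$ be an outcome of the ideal experiment, including the types, and add a coordinate of level $h$.

Given $W$, the items receive independent new signs $\xi_j$. For type 0 they have mean $0$. For type 1 they have mean $\gamma_j$, where $\gamma_j=0$ for a marked item, and

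$$\gamma_j=\gamma\,\frac{tP_\theta(x)}{tP_\theta(x)+b\nu(x)}$$

for an unmarked item with old tag $x$. Write $\mathrm P_0$ and $\mathrm P_1$ for the two laws of $(W,\xi)$. They do not depend on $h$. Put

$$L=\prod_j(1+\gamma\xi_j),\qquad L^*=\frac{d\mathrm P_1}{d\mathrm P_0}=\prod_j(1+\gamma_j\xi_j).$$

*Good outcomes.* Call $W$ *good* if it has no candidate, $|\theta|\le d_0$, and $\sum_j(\gamma_j-\gamma)^2\le a/100$. We bound the probability that each condition fails.

By the Mecke formula and $E_0L=1$, the expected number of candidates in $W$ is at most

$$\beta E_0\int_{-\infty}^{\ln L+2a}e^h\,dh+\beta a=\beta e^{2a}+\beta a=\frac{3\sqrt\delta}{a}+3\delta<0.3 .$$

Next, $E|\theta|=\beta|H|\le43\beta\sigma\le d_0/100$.

Finally, given coordinates with $|\theta|\le d_0$, the expectation of $\sum_j(\gamma_j-\gamma)^2$ is

$$\gamma^2\mu+\gamma^2\sum_x\frac{b^2\nu(x)^2}{tP_\theta(x)+b\nu(x)}\le\gamma^2\mu+\frac{\gamma^2b^2}{t}(1-\gamma^2)^{-|\theta|}\le10^{-5}a+2\cdot10^{-6}\le10^{-4}a .$$

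By Markov's inequality, $W$ is good with probability at least $0.68$.

*Two estimates under $\mathrm P_1$.* For good $W$,

$$E_1\Big[\frac{L^*}{L}\,\Big|\,W\Big]=\prod_j\Big(1+\frac{(\gamma_j-\gamma)^2}{1-\gamma^2}\Big)\le e^{a/99}.$$

Since $a\ge\frac14\ln100$, this gives

$$\mathrm P_1(L^*>e^aL\mid W)\le e^{-98a/99}<\tfrac13 . \tag{5}$$

Under $\mathrm P_1$, the numbers of new signs equal to $\pm1$ are independent Poisson variables with means $\frac12\big(t(1\pm\gamma)+b+\mu\big)$. Hence $|E_1\ln L-t\psi|\le(b+\mu)\gamma^2\le\sigma$ and $\operatorname{Var}_1\ln L\le4\sigma^2$. It follows that

$$\mathrm P_1\big(|\ln L-t\psi|>21\sigma\big)\le0.01 . \tag{6}$$

*The wrong guess.* Let $\varphi$ be the probability that the observer guesses type 1. It is a function of $(W,h,\xi)$ and does not depend on the type of the added coordinate. Let $I_h$ be the indicator of the event that $W$ is good and $\ln L+a\le h\le\ln L+2a$. On this event the added coordinate is selected, and at most $d_0+1$ coordinates have type 1. By the Mecke formula, the probability we want is at least

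$$\beta\int_H\Big(E_1\big[I_h(1-\varphi)\big]+e^hE_0\big[I_h\varphi\big]\Big)dh\ \ge\ \beta\,E_1\int_HI_h\min\Big(1,\frac{e^h}{L^*}\Big)dh .$$

Suppose that $W$ is good, $L^*\le e^aL$ and $|\ln L-t\psi|\le21\sigma$. Then $[\ln L+a,\ln L+2a]\subseteq H$, and $e^h\ge L^*$ on this interval, so the last integral equals $a$. By (5) and (6), the whole expression is at least

$$\beta a\,\big(0.68\cdot\tfrac23-0.01\big)\ge1.32\,\delta .$$ □

**Lemma 4.3.** Assume (4). Outside an event of probability $o(\delta)$, the following holds. If the selected coordinate has type 1, then $M\le\frac{\lambda+\mu}2+0.015\gamma t$. If it has type 0, then $M\ge\frac{\lambda+\mu}2+0.025\gamma t$.

**Proof:**
Let $S$ be the number of all items and $J$ the number of decoys. By Chebyshev's inequality, outside an event of probability $O(\sigma^{-2})$,

$$S\le2t,\qquad |J-\lambda-\mu|\le0.01\gamma t,\qquad 0.4t\le J\le t .$$

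Let $\Sigma_i$ be the sum of the $i$-th signs over all items, and $\Delta_i$ their sum over the decoys. If $i$ is selected, then $M=(J+\Delta_i)/2$.

Given the coordinates, each $\Delta_i$ has mean $0$ and variance $\lambda+\mu\le t$. Since $E|\theta|\le43\beta\sigma$, the probability that some coordinate of type 1 has $\Delta_i>0.02\gamma t$ is $O(\beta/\sigma)=o(\delta)$. This proves the first claim.

The signs in coordinates of type 0 are independent and uniform, for genuine items as well as for decoys. Condition on the coordinates, on the number of items and which of them are decoys, on the signs in coordinates of type 1, and on all the sums $\Sigma_i$. This determines the selected coordinate $i$. If its type is 0, its signs are still arranged uniformly at random among the items.

Since $i$ is a candidate and $h_i\in H$,

$$\gamma\Sigma_i\ge\ln L_i\ge t\psi-21\sigma-a\ge0.4\gamma^2t .$$

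So $\Delta_i$ has conditional mean $J\Sigma_i/S\ge0.08\gamma t$ and conditional variance at most $J\le t$. Hence $\Delta_i\ge0.06\gamma t$ except with probability $O(\sigma^{-2})$. This proves the second claim. □

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c$, $\delta\le1/100$ and $k\ge\max(4n,16m_0)$. If

$$n\le\frac{c\,\sqrt k\,\ln(1/\delta)}{\delta\,\varepsilon^4\,\ln\frac1{\varepsilon\delta}}\qquad\text{and}\qquad m\le\frac{c\,\ln(1/\delta)}{\varepsilon^2},$$

then $(n,m)$ is not $(\varepsilon,\delta)$-sufficient for $\mathcal P_8$. That is, there is an algorithm for which every estimator has

$$\mathrm P\big(|\hat{\mathcal E}(\mathbf z_1,\mathbf z_2)-\mathcal E(f_{\mathbf z_1})|>\varepsilon\big)>\delta\qquad\text{for some }\rho\in\mathcal P_8 .$$

**Proof:**
Suppose that the pair is sufficient, and put $w=5N/\sqrt k$. The number $\sigma/\gamma^2$ is a constant multiple of $\ln(1/\delta)/(\delta\varepsilon^4\ell)$. So for small $c$,

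$$k\ge2N,\qquad m\le10^{-5}a/\gamma^2,\qquad w\le10^{-3}\sigma/\gamma^2 .$$

Apply Theorem 3.1 to the model of Definition 4.1, with $\lambda_0=\frac t2(1-\eta)^{-w}$ and $\alpha=\varepsilon/4$. Since $k\ge16m_0$, we obtain

$$\mathrm P(|\hat p-p|>5\varepsilon)\le\delta+4\delta^2\le1.04\,\delta. \tag{7}$$

By (1), $|D|\le w$ with probability at least $0.92$. Condition on such a value of $(D,v)$. The inequality $(1-\eta)^{-y}\le1+2\eta y$ holds for $0\le\eta y\le\frac14$. It gives $0\le\lambda-\frac t2\le w$ and $0\le\mu\le m$, so (4) is satisfied.

On $[0,t]$, the function $M\mapsto1-(1-\eta)^M$ has derivative at least $3/(16t)$. Its values at the two thresholds of Lemma 4.3 therefore differ by at least $0.03\gamma/16>10\varepsilon$. The observer knows these values and can guess the type by comparing $\hat p$ with their midpoint. Outside an event of probability $o(\delta)$, this guess is right whenever a coordinate is selected and $|\hat p-p|\le5\varepsilon$.

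By Lemma 4.2, the conditional probability of $|\hat p-p|>5\varepsilon$ is thus at least $1.3\,\delta$ when $c$ is small. Since $0.92\cdot1.3>1.04$, this contradicts (7). □

## 5. Explicit constants for a fixed δ

Let $\Phi$ be the standard normal distribution function, and let $z_\delta=\Phi^{-1}(1-\delta/2)$. As $\varepsilon\to0$, the two-sided sample sizes in [12, Table 2] are asymptotic to $z_\delta^2/(4\varepsilon^2)$. For example, at $\varepsilon=0.01$ and $\delta=0.05$ the table gives $9650$ and the formula gives $9604$.

**Theorem 5.1.** Fix $\delta$. Consider a sequence of parameters with

$$\varepsilon\to0,\qquad \frac{k}{\max(n,\ \varepsilon^{-2},\ \varepsilon^4n^2)}\to\infty .$$

(a) If $(n,m)$ is $(\varepsilon,\delta)$-sufficient for $\mathcal P_8$, then

$$m\ge\Big(\frac2e-o(1)\Big)\frac{z_\delta^2}{4\varepsilon^2}.$$

(b) If estimators are required only for the elimination algorithms of Remark 3.1, over all families of attributes, the same holds with $2/e^2$ in place of $2/e$.

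**Proof:**
Suppose that $\varepsilon^2m\le\zeta$ along a subsequence, where $\zeta>0$. Extra test examples can be ignored, so we may take $m=\lceil\zeta/\varepsilon^2\rceil$. Then $N/k\to0$. Choose $\alpha=o(\varepsilon)$ with $\alpha^2k\to\infty$. By Theorem 3.1, the observer estimates $p$ within $(1+o(1))\varepsilon$ with probability at least $1-\delta-o(1)$.

(a) Fix $s>0$, $R>1$ and a positive integer $r$. Put

$$\eta=\frac sm,\qquad q=\frac1{2\eta},\qquad\pi=1-e^{-s},\qquad\lambda_0=rq(1-\pi).$$

Take $r$ tags, with $\nu$ uniform. The numbers of genuine copies of the tags are independent. Each takes a value $j\in\{0,\dots,\lfloor R\sqrt q\rfloor\}$ with probability proportional to $e^{j^2/(2q)}$. Their sum is at most $1/(2\eta)$ for small $\varepsilon$. The rule selects the first tag whose total count is within $\sqrt q/R^2$ of $(\lambda+\mu)/r$, if there is one.

By (1) and our assumptions, $\eta D\to0$ and $v/m\to1$ in probability. We may therefore condition on parameters with $\lambda/(rq)\to1-\pi$ and $\mu/(rq)\to\pi$. Different tags are then independent.

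For one tag, let $\kappa\sqrt q$ be its genuine count, $\lambda/r+y\sqrt q$ its unmarked count, and $\mu/r+y'\sqrt q$ its marked count. In the limit, $\kappa$ has density proportional to $e^{\kappa^2/2}$ on $[0,R]$, and

$$y=\kappa+\sqrt{1-\pi}\,\xi,\qquad y'=\sqrt\pi\,\xi',$$

where $\xi,\xi'$ are standard normal and $\kappa,\xi,\xi'$ are independent. The selection condition is $|y+y'|\le R^{-2}$. It has positive limiting probability. We choose $r$ so large that some tag is selected with limiting probability at least $1-1/R$.

Given the observer's view, the law of $\kappa$ for the selected tag depends only on $y$. By the local limit theorem for the Poisson distribution, it converges, uniformly for bounded $y$, to the law on $[0,R]$ with density proportional to

$$\exp\Big(\frac{\kappa^2}2-\frac{(y-\kappa)^2}{2(1-\pi)}\Big).$$

This is the normal law with mean $y/\pi$ and variance $\tau^2=1/(e^s-1)$, conditioned to lie in $[0,R]$.

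We claim that this conditioning has a vanishing effect as $R\to\infty$. Given selection, the limiting density of $\kappa$ is proportional to $\int_{|x|\le R^{-2}}e^{\kappa x-x^2/2}dx$. It is therefore within a factor $e^{2/R}$ of uniform. Moreover,

$$y=\pi\kappa+(1-\pi)(y+y')+\xi'',\qquad \xi''=\pi\sqrt{1-\pi}\,\xi-(1-\pi)\sqrt\pi\,\xi',$$

and $\xi''$ is independent of $(\kappa,y+y')$. So, given selection, $y/\pi-\kappa$ is bounded in probability, uniformly in $R$. Hence the distance from $y/\pi$ to the complement of $[0,R]$ tends to infinity in probability, which proves the claim.

Now $M$ equals the known total count minus $\kappa\sqrt q$. Also $M/q\to1$, so $dp/dM\sim\eta e^{-1/2}$. An estimate of $p$ within $(1+o(1))\varepsilon$ thus confines $\kappa$ to an interval whose half-length is asymptotically at most

$$\frac{\varepsilon\sqrt e}{\eta\sqrt q}\to\sqrt{\frac{2e\zeta}{s}} .$$

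Among intervals of a given length, a normal law gives most mass to the centred one. Letting $\varepsilon\to0$ and then $R\to\infty$, we get

$$1-\delta\le2\Phi\Big(\frac1\tau\sqrt{\frac{2e\zeta}{s}}\Big)-1. \tag{8}$$

As $s\to0$ we have $s\tau^2\to1$. Therefore $\zeta\ge z_\delta^2/(2e)$.

(b) Take $r=1$ and $s=1$, make the genuine count uniform on $\{0,\dots,\lfloor R\sqrt q\rfloor\}$, and always select the tag. By Remark 3.1, Theorem 3.1 still applies. The limiting conditional law of $\kappa$ is now normal with mean $y$ and variance $\tau^2=1/e$, conditioned to lie in $[0,R]$. Since $\kappa$ is uniform and $y-\kappa$ is bounded in probability, the conditioning again has a vanishing effect. So (8) holds, and it gives $\zeta\ge z_\delta^2/(2e^2)$. □

## 6. Bound without a test sample for an arbitrary loss function

We now show that the range of $n$ in Theorem 4.1 is the best possible up to a factor of order $\ln\frac1{\varepsilon\delta}$. Here $Z$ is any finite set and $V$ takes values in $[0,1]$. The first lemma is a form of sample amplification [2].

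**Lemma 6.1.** Take a sample of size $j\ge1$ from $\rho$, choose one of its terms uniformly, and insert a copy at a uniform position. The law of the result is within $\sqrt{|Z|}/j$ of $\rho^{j+1}$ in total variation.

**Proof:**
Its density with respect to $\rho^{j+1}$ is the average of $\mathbf 1\{z_i=z_{i'}\}/\rho(z_i)$ over the pairs $i<i'$. Each term has conditional mean $1$ given either argument, so the terms are uncorrelated. Each has variance at most $|Z|$. Hence the density has variance at most $2|Z|/(j(j+1))$. The total variation distance is at most half the square root of this. □

**Theorem 6.1.** Let $\delta\le1/2$ and $B\ge1$. If

$$n\ge288\,\frac{\sqrt{|Z|}\,\ln(1+B)\,\ln(4/\delta)}{\delta\,\varepsilon^4},$$

then $(n,0)$ is $(\varepsilon,\delta)$-sufficient for $\mathcal P_B$.

**Proof:**
Fix the algorithm. Let $\phi(x)=4\varepsilon^{-2}\big((|x|-\varepsilon/2)_+\big)^2$, which is at least $1$ for $|x|>\varepsilon$. The risk $E\phi(\hat{\mathcal E}-\mathcal E(f_{\mathbf z_1}))$ is convex and continuous on the compact convex set $[0,1]^{Z^n}$ of estimators. It is affine in a prior on $\rho$. By the minimax theorem [7], it suffices to achieve risk at most $\delta$ for each finitely supported prior on $\mathcal P_B$.

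Fix such a prior. For the analysis only, extend $\mathbf z_1$ by $h=\lceil8\varepsilon^{-2}\ln(4/\delta)\rceil$ further examples. Let $\mathcal F_j$ be generated by the first $j$ examples. Write $\mathcal E=\mathcal E(f_{\mathbf z_1})$, $\mathcal E_0=E[\mathcal E\mid\mathcal F_n]$ and $\mathcal E_1=E[\mathcal E\mid\mathcal F_{n+h}]$. Our estimate is $\mathcal E_0$.

Let $\tilde\rho$ be the average of $\rho$ and the uniform distribution. Put

$$q_j=E[\tilde\rho\mid\mathcal F_j],\qquad K_j=E\,\mathrm{KL}(\tilde\rho\,\|\,q_j),$$

where $\mathrm{KL}$ is the Kullback–Leibler divergence. This divergence always lies in $[0,\ln(1+B)]$. The posterior mean $q_j$ minimizes its expectation among all randomized functions of $j$ examples. One such function is $q_{j+1}$ applied to the enlarged sample of Lemma 6.1. Hence, for $j\ge n$,

$$K_j\le K_{j+1}+\frac{\sqrt{|Z|}\ln(1+B)}{n}.$$

The expected losses of $f_{\mathbf z_1}$ under $q_{n+h}$ and $q_n$ differ by $(\mathcal E_1-\mathcal E_0)/2$. Pinsker's inequality therefore gives

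$$\tfrac12E(\mathcal E_1-\mathcal E_0)^2\le E\,\mathrm{KL}(q_{n+h}\,\|\,q_n)=K_n-K_{n+h}\le\frac{h\sqrt{|Z|}\ln(1+B)}{n}. \tag{9}$$

Let $\bar{\mathcal E}$ be the empirical error of $f_{\mathbf z_1}$ on the $h$ further examples, and let $Q=(|\bar{\mathcal E}-\mathcal E|-\varepsilon/4)_+$. By Hoeffding's inequality,

$$EQ^2\le\int_0^\infty4y\,e^{-2h(\varepsilon/4+y)^2}dy\le\frac{e^{-h\varepsilon^2/8}}{h}\le\frac{\delta}{4h}.$$

Since $|\bar{\mathcal E}-\mathcal E_1|\le E\big[|\bar{\mathcal E}-\mathcal E|\,\big|\,\mathcal F_{n+h}\big]$, we have

$$(|\mathcal E-\mathcal E_0|-\varepsilon/2)_+\le|\mathcal E_1-\mathcal E_0|+Q+E[Q\mid\mathcal F_{n+h}].$$

Combining this with (9) and $h\le9\varepsilon^{-2}\ln(4/\delta)$, we obtain

$$E\phi(\mathcal E_0-\mathcal E)\le\frac8{\varepsilon^2}E(\mathcal E_1-\mathcal E_0)^2+\frac{32}{\varepsilon^2}EQ^2\le\frac\delta2+\frac\delta2 .$$ □

## 7. Remarks

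Exact sample sizes for the empirical test error were computed in [12] and [5]. Methods that also use the training data are analysed in [3, 4], and lower bounds for cross-validation are proved in [15]. Those results concern particular estimators.

The closest lower bounds for all estimators are those of Gastpar, Nachum, Shafer and Weinberger [9, 10]. They show that, for a class of large VC dimension $k$ and $n\le\sqrt k/10$, the error of certain algorithms cannot be estimated to constant accuracy without a test sample. Elder [6] obtains related posterior uncertainty from error-correcting codes. These constructions rest on hypotheses that are far apart, which a few test examples can distinguish. In Theorem 4.1 the uncertainty survives a constant fraction of the full test sample, and it persists to a training size larger by a factor of about $1/(\delta\varepsilon^4)$.

Sample amplification is due to Axelrod, Garg, Sharan and Valiant [2]. Feldman, Kale, Majid and Talwar [8] apply it to estimating data-dependent probabilities. Theorem 6.1 combines it with an entropy decrement of the kind used in [14]. We include that theorem to show that Theorem 4.1 is nearly sharp, and we claim no novelty for its method. Exchanging the order in which the data and the hidden object are drawn, as in Section 3, is familiar from planted models [1].

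Our results have the following limits.

- The lower bounds concern the worst algorithm, or the worst family of attributes in Theorem 5.1(b). A particular algorithm may be much easier to validate.
- The constant in Theorem 4.1 is very small, and Theorem 5.1 is asymptotic. Theorem 6.1 does not provide an efficient estimator.
- The thresholds in Theorems 4.1 and 6.1 differ by a factor of order $\ln\frac1{\varepsilon\delta}$ for $\mathcal P_8$. For all distributions they differ by a further factor of order $\ln k$.
- We have not determined whether $2/e$ can be raised to $1$ under the assumptions of Theorem 5.1.
- The lower bounds do not cover $k<4n$. They also use an unknown distribution of examples, so they do not cover estimators with unlimited unlabeled data.
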